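\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\col}{\operatorname{col}}

\title{An Order-Optimal Signal Injection Method for Estimation of Position in Unsaturated Interior Permanent Magnet Motors with Magnetic Hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known accuracy guarantees for signal injection, which vanish with the injection period $\eps$, assume that the iron of the motor has no memory. We remove this assumption. We consider energy-based, rate-independent hysteresis with any number, even a continuum, of interacting cells, under convexity and regularity conditions and a Rayleigh-type bound. Let $E$ bound the per-unit speed and fundamental emf, and let $V_h\ge E$ be the injection amplitude. For unsaturated interior permanent magnet synchronous motors with unknown hysteresis and noise-free measurements, we determine up to constants the worst-case position error, modulo $\pi$, that remains as $\eps\to0$. (i) With injection on the $\alpha$-axis, the best achievable error is of order $E/V_h$. (ii) No probing signal and no estimator can go below order $(E/V_h)^2$. (iii) That order is attained by a linear demodulator that uses twelve current samples per period and no motor parameter. It reads the current only while the flux ripple is well inside its own convex hull. If there are finitely many cells, each nondegenerately coupled to the windings, and $E/V_h$ is small, the same method has error $\calo(\eps)$.
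\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$v,\ i,\ \lambda$ & Stator voltage, current and flux in the $\alpha\beta$ frame (per unit)\\
$\theta,\ \omega$ & Electrical angle and speed, $\dot\theta=\omega$\\
$R_s,\ L_d,\ L_q,\ \Phi$ & Resistance, reversible inductances and magnet flux\\
$z,\ \sigma$ & Memory of the iron and the field that drives it\\
$v^C,\ \varphi$ & Low-frequency control voltage and injected flux ripple\\
$\eps,\ V_h$ & Period and amplitude of the injected voltage\\
$\Gamma$ & Matrix of virtual outputs\\
$|\cdot|,\ \ball$ & Euclidean (or induced) norm and closed unit ball\\
$\|\cdot\|,\ \langle\cdot,\cdot\rangle$ & Norm and inner product of $\mathcal L_2(X;\rea^n)$\\
$|\cdot|_\pi$ & Distance to the nearest multiple of $\pi$\\
$e_1,\ \mathbf 1,\ \bc(\theta)$ & $\col(1,0)$, $\col(1,1)$ and $\col(\cos\theta,\sin\theta)$
\end{tabular}

\section{Introduction}

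Sensorless control of an interior permanent magnet synchronous motor (IPMSM) requires the rotor angle to be inferred from the stator voltages and currents. When the motor turns fast enough, flux observers do this \cite{ORT,YIGES}. Near standstill one adds a fast periodic voltage and reads the rotor saliency in the current ripple \cite{JAN,SCH}. Second-order averaging has given this practice a rigorous basis \cite{JEB,COM,YIVO,SUR}. The ripple is proportional to a \emph{virtual output}, which can be demodulated with an error that vanishes with the injection period $\eps$. For the IPMSM with injection on the $\alpha$-axis, Yi, Vukosavi\'c, Ortega, Stankovi\'c and Zhang \cite{YI} obtained the accuracy $\calo(\eps^{1/2})$ for the usual filters and $\calo(\eps)$ for a new estimator.

In the motor models of these works, the current is a function of the flux and the angle. Real iron also depends on its past. The experiments in \cite{YI} needed an offline calibration, attributed there in part to iron losses. Measurements show that hysteresis changes the high-frequency inductance by an amount that depends on the amplitude and the direction of the injection \cite{ECCE}; see also \cite{KUH}. It is observed in \cite{COM2} that this leaves open which magnetic model should be used at low speed. We know of no error bound, upper or lower, for signal injection in a motor with hysteresis.

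Averaging does not provide one, because hysteresis is rate independent and a faster probe does not outrun it. In one period the ripple moves the flux by about $\eps V_h$, while the fundamental operation moves the flux and the rotor by about $\eps E$. The response of the iron depends on the ratio $E/V_h$, which does not change with $\eps$.

Under Assumptions \ref{a1} and \ref{a2} below, we prove the following.
\begin{itemize}
\item For unsaturated IPMSMs with unknown hysteresis, the worst-case position error has a floor that no increase of frequency removes. For $\alpha$-axis injection the least floor is of order $E/V_h$. For arbitrary injection it is at least of order $(E/V_h)^2$. The lower bounds hold for every estimator, even with $L_d,L_q,\Phi,R_s$ known.
\item A linear demodulator recovers the inverse inductance \emph{at frozen memory}, after a transient, with error $\calo((E/V_h)^2+\eps)$. The constants do not depend on the number of hysteresis cells. For unsaturated IPMSMs this gives the angle modulo $\pi$, with a floor of the optimal order and without calibration.
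\item If there are finitely many cells, each nondegenerately coupled to the windings, and $E/V_h$ is below a threshold, this method has the accuracy $\calo(\eps)$ sought in \cite{YI}. For $\alpha$-axis injection the first-order floor persists in this class.
\end{itemize}

Several ingredients are borrowed. The hysteresis model is that of \cite{BER,HEN}, in the abstract form of \cite{MIE}. Voltage pulses along the three phase axes, and differences of current slopes, are the basis of Schr\"odl's INFORM method \cite{SCH}. What is added here is the choice of where to read the slopes, and the proof that it cancels hysteresis to the optimal order. The proof of Proposition \ref{p1} starts from the comparison with a safe stress in Melan's shakedown theorem \cite{MEL}. Deducing a geometric rate from such a comparison is an idea from projection algorithms \cite{BAU}. For the qualitative theory of such systems under periodic inputs see \cite{KRE,GUD}. We need an estimate that tolerates a drifting input and is uniform in the dimension.

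Section \ref{s2} gives the model and the problem. Section \ref{s3} replaces the averaging identity and proves the lower bounds. Section \ref{s4} presents the new method, and Section \ref{s5} relates it to the usual filtering scheme. Section \ref{s6} concludes.

\section{Model and Problem Formulation}\label{s2}

The iron is described by a $\sigma$-finite measure space $X$ of \emph{cells}. Cell $x$ carries an irreversible magnetization $z(x)\in\rea^n$, and $z\in\mathcal L_2(X;\rea^n)$. Given a twice continuously differentiable magnetic energy $H(\lambda,z,\theta)$, periodic in $\theta$, the electrical equations are
\begin{equation}\label{model}
\dot\lambda=v-R_si,\qquad i=\nabla_\lambda H,\qquad \sigma=-\nabla_zH .
\end{equation}
Each cell has a closed convex \emph{pinning set} $C_x\subset\rea^n$. It is at rest while $\sigma(x)$ is in the interior of $C_x$, and it can move only along an outward normal. With $\calc:=\{\sigma\in\mathcal L_2:\sigma(x)\in C_x\text{ a.e.}\}$, this means that $\sigma(t)\in\calc$ for all $t$ and, for almost all $t$,
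\begin{equation}\label{flow}
\langle\dot z,\sigma'-\sigma\rangle\le0\qquad\text{for all }\sigma'\in\calc .
\end{equation}
We consider any locally absolutely continuous solution for $t\ge0$. The load is unknown, so the rotor motion is treated as an external signal. Define
\[
\Gamma:=\nabla^2_\lambda H,\qquad K:=\nabla_z^2H,\qquad A:=\partial\sigma/\partial\lambda .
\]
The coupling $A:\rea^2\to\mathcal L_2$ is given by matrices $A(x)\in\rea^{n\times2}$, and $\partial i/\partial z=-A^*$. The matrix $\Gamma$ is the inverse incremental inductance at frozen memory.

We say that the motor is an \emph{unsaturated IPMSM} if
\begin{equation}\label{ipmsm}
H=\tfrac12[\lambda-\Phi\bc(\theta)]^\top L^{-1}(\theta)[\lambda-\Phi\bc(\theta)]
-\langle z,A(\theta)\lambda+b(\theta)\rangle+\tfrac12\langle z,K(\theta)z\rangle ,
\end{equation}
where $0<L_d<L_q$ and
\[
L^{-1}(\theta)=Y_0I+Y_1\begin{bmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{bmatrix},\qquad
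Y_0:=\frac{L_d^{-1}+L_q^{-1}}2,\quad Y_1:=\frac{L_d^{-1}-L_q^{-1}}2 .
\]
The term $b$ is the action of the magnet on the iron, and $K$ contains the interaction between cells. In this case $\Gamma=L^{-1}(\theta)$, and $y_v:=\Gamma e_1$ is the virtual output of \cite{YI}. Without cells, \eqref{ipmsm} is the energy used there.

\begin{assumption}[Motor]\label{a1}
The following hold on a convex set that contains the trajectory.
\begin{itemize}
\item[(a)] The Jacobian of $(\lambda,z,\theta)\mapsto(i,\sigma)$ has norm at most $M$ and is $M'$-Lipschitz, and $K\succeq\mu I$ with $\mu>0$.
\item[(b)] $r(x)\ball\subset C_x\subset\chi r(x)\ball$ for a measurable threshold $r(x)>0$ and a constant $\chi\ge1$.
\item[(c)] $\displaystyle\int_{\{r(x)<s|A(x)|\}}|A(x)|^2dx\le\nu s$ for all $s>0$.
\end{itemize}
\end{assumption}

A \emph{probe} is an $\eps$-periodic Lipschitz signal $\varphi(t)\in\rea^2$ with $\varphi(0)=0$ and $|\dot\varphi|\le V_h$. It is applied as
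\begin{equation}\label{inj}
v=v^C+\dot\varphi .
\end{equation}
Any two values of a probe differ by at most $\eps V_h/2$. We write $I_k:=[k\eps,(k+1)\eps]$ for the $k$th period.

\begin{assumption}[Operation]\label{a2}
The fundamental emf $e:=v^C-R_si$ and the speed satisfy $|e|\le E$ and $|\omega|\le E$, with $E\le V_h$. In the interior of each period, $v^C$ and $\omega$ vary by at most $\ell_v\eps$. The period satisfies $M'\eps V_h\le1$.
\end{assumption}

\noindent\textbf{Problem Formulation.} A \emph{method} assigns to each $\eps$ a probe and an estimator, that is, a map from the signals $(v,i)$ to a signal $\hat\theta$. It may use $L_d,L_q,\Phi,R_s$ and $\mu,M,\chi,E,V_h$, all of which are fixed. It knows nothing else about the hysteresis or the load. Its \emph{error floor} is
\begin{equation}\label{floor}
\cale:=\sup\ \limsup_{\eps\to0}\ \limsup_{t\to\infty}\ |\hat\theta(t)-\theta(t)|_\pi .
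\end{equation}
The supremum is over all unsaturated IPMSMs and all families of trajectories, one for each small $\eps$, that satisfy Assumptions \ref{a1} and \ref{a2} with some $M',\nu,\ell_v$ independent of $\eps$. The problem is to find the least floor, up to constants, and a method that attains it.

\medskip
\noindent\textbf{R1} Condition (c) expresses Rayleigh's law: the cells that a ripple of size $s$ can drive back and forth have total weight $\calo(s)$. It holds when $X$ is finite. It also holds when $A(x)$ is bounded and the thresholds have a bounded density, so the thresholds may accumulate at zero.

\smallskip
\noindent\textbf{R2} The interaction $K$ need not be diagonal or weak. Thus $X$ may be the iron volume times a set of pinning levels, with $K$ containing the demagnetizing field. The smoothness in (a) holds, on bounded sets, for quadratic energies with smooth coefficients and for smooth saturating energies with finitely many cells. It does not cover pointwise saturation in a continuum.

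\smallskip
Throughout, $P\lesssim Q$ means $P\le cQ$ with $c$ depending only on $\mu$, $M$ and $\chi$.

\section{Current Decomposition and Limits on Accuracy}\label{s3}

\subsection{Local Decomposition}

Differentiating \eqref{model} gives, almost everywhere,
\[
\dot\sigma=A(t)\dot\lambda-K(t)\dot z+\sigma_\theta\,\omega,\qquad
\tfrac{d}{dt}i=\Gamma(t)\dot\lambda-A(t)^*\dot z+i_\theta\,\omega,\qquad \dot\lambda=e+\dot\varphi,
\]
where the subscript $\theta$ denotes a partial derivative. Take $\sigma'=\sigma(t\pm s)$ in \eqref{flow}, divide by $s$ and let $s\downarrow0$. This yields $\langle\dot z,\dot\sigma\rangle=0$, so that
\begin{equation}\label{lip}
\mu\|\dot z\|^2\le\langle\dot z,A(t)\dot\lambda+\sigma_\theta\omega\rangle,\qquad\text{hence}\qquad\|\dot z\|\lesssim V_h .
\end{equation}
Therefore $i$ is Lipschitz in time with constant $\lesssim V_h$, and the Jacobian is Lipschitz in time with constant $\lesssim M'V_h$.

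Fix $k$, and let $\Gamma,A,K$ without argument denote the values at $t=(k+1)\eps$. Define the signals $f$, $g$ and $y$ by
\begin{equation}\label{dec}
i=f+\Gamma\varphi-A^*z,\qquad \sigma=A\varphi-y,\qquad y=Kz-g .
\end{equation}
Then
\begin{align*}
\dot g&=A(t)e+\sigma_\theta\omega+(A(t)-A)\dot\varphi-(K(t)-K)\dot z,\\
\dot f&=\Gamma(t)e+i_\theta\omega+(\Gamma(t)-\Gamma)\dot\varphi-(A(t)-A)^*\dot z .
\end{align*}
With $\varpi:=M'V_h+R_s+\ell_v/V_h$, it follows that for every $m\ge1$
\begin{align}
\|\dot g\|&\lesssim E+mM'\eps V_h^2&&\text{a.e. on }I_k\cup\dots\cup I_{k+m},\label{gb}\\
|\dot f(t)-\dot f(t')|&\lesssim\eps V_h\varpi&&\text{for almost all }t,t'\in I_k .\label{fb}
\end{align}
Thus $f$ is affine over one period up to $\calo(\eps^2)$, and $f+\Gamma\varphi$ is the decomposition familiar from averaging. Hysteresis adds the term $A^*z$. By \eqref{lip} alone, its ripple could be as large as the useful one.

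\subsection{Motion of the Memory over One Period}

Call $\varphi$ a \emph{three-point probe} if it stays in the convex hull of three of its own values. Every $\alpha$-axis probe has this property, as does the probe of Section \ref{s4}. Let
\[
O_k:=\max_{t,t'\in I_k}\|z(t)-z(t')\| .
\]

\begin{proposition}\label{p1}
Let Assumptions \ref{a1} and \ref{a2} hold with a three-point probe. There is an integer $m\ge1$, depending only on $\mu,M,\chi$, such that for all $k\ge0$
\begin{equation}\label{shake}
O_k\lesssim\eps V_h\Theta_k,\qquad
\Theta_k:=\frac E{V_h}+\sqrt{\nu\eps V_h}+M'\eps V_h+2^{-k/m}.
\end{equation}
\end{proposition}

In words, after a transient and to leading order, the memory moves per period only as much as the fundamental operation forces it to. The reason is that a period in which the memory moves little shows that the whole ripple almost fits in the pinning sets. This limits the motion in the periods that follow.

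\begin{proof}
Fix $k\ge0$ and, for now, any $m\ge1$. Use \eqref{dec}, and set
\[
G:=\operatorname*{ess\,sup}_{I_k\cup\dots\cup I_{k+m}}\|\dot g\|+V_h\sqrt{\nu\eps V_h},\qquad
P:=O_k+m\eps G,\qquad \Sigma:=\sum_{j=k+1}^{k+m}O_j^2 .
\]
The first three steps prove that
\begin{equation}\label{key}
\Sigma\le c_1P^2,
\end{equation}
where $c_1$ depends only on $\mu,M,\chi$, and in particular not on $m$.

\emph{Step 1: a safe field.} Let $t_0:=(k+1)\eps$ and $\sigma_0:=\sigma(t_0)=-y(t_0)$. Choose $T_0,T_1,T_2\in I_k$ so that $\varphi$ stays in the convex hull of the $\varphi(T_l)$. Define, pointwise on $X$,
\[
\eta:=\max_l|y(T_l)-y(t_0)|,\qquad\text{so that}\qquad\|\eta\|\le\sqrt3\,(MO_k+\eps G)\lesssim P .
\]
We have $\sigma_0+A\varphi(T_l)=\sigma(T_l)+y(T_l)-y(t_0)$. By convexity, for almost all $x$ and all $t$,
\begin{equation}\label{almost}
\sigma_0(x)+A(x)\varphi(t)\in C_x+\eta(x)\ball .
\end{equation}
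Call a cell \emph{soft} if $r(x)<\eps V_h|A(x)|$, and \emph{hard} otherwise. On hard cells $|A(x)\varphi|\le r/2$. Let $A_0$ equal $A$ on soft cells and zero on hard cells. By Assumption \ref{a1}(c), $\int_X|A_0|^2\le\nu\eps V_h$.

For $k<j\le k+m$, let $\Delta_j$ denote the increment between two instants of $I_j$ at which $O_j$ is attained. Since $y=A\varphi-\sigma$, pointwise
\begin{equation}\label{point}
|\Delta_jy|\le\tfrac12\eps V_h|A|+2\chi r\le3\chi\max\{r,\ \eps V_h|A|\}.
\end{equation}
Let $\beta\in(0,1/(6\chi)]$ be a constant to be chosen. On hard cells put
\[
h:=\beta\max_j|\Delta_jy|,\qquad\delta:=\min\{1,\ 2(\eta+h)/r\},
\]
and on soft cells put $h=\delta=0$. By \eqref{point}, $h\le r/2$. Define
\[
\sigma^\star(t):=(1-\delta)\sigma_0+(A-A_0)\varphi(t).
\]
We claim that, for almost all $x$ and all $t$,
\begin{equation}\label{safe}
\sigma^\star(t)(x)+h(x)\ball\subset C_x .
\end{equation}
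On a soft cell this says $\sigma_0(x)\in C_x$. On a hard cell with $\delta=1$, the left side lies in $r\ball$. On a hard cell with $\delta<1$, write $\sigma^\star=(1-\delta)(\sigma_0+A\varphi)+\delta A\varphi$. By \eqref{almost} the left side then lies in
\[
(1-\delta)C_x+\big(\eta+h+\tfrac12\delta r\big)\ball=(1-\delta)C_x+\delta r\ball\subset C_x .
\]

\emph{Step 2: dissipation.} Let $\Xi:=\sigma^\star-\sigma=(1-\delta)\sigma_0+y-A_0\varphi$. Then
\[
\dot\Xi=K\dot z-\dot g-A_0\dot\varphi,\qquad\|\dot g+A_0\dot\varphi\|\le G,\qquad|\Xi(t_0)|=\delta|\sigma_0|\le2\chi(\eta+h).
\]
By \eqref{safe} we may take $\sigma'=\sigma^\star+h\dot z/|\dot z|$ in \eqref{flow}, with $0/0:=0$. This gives $\langle\dot z,\Xi\rangle\le-\int_Xh|\dot z|$. Hence $W:=\langle\Xi,K^{-1}\Xi\rangle^{1/2}$ satisfies
\[
\frac d{dt}\frac{W^2}2+\int_Xh|\dot z|\le\mu^{-1/2}GW .
\]
It follows first that $W(t)\le W(t_0)+\mu^{-1/2}G(t-t_0)$. Integration over $[t_0,t_0+m\eps]$ then yields
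\begin{equation}\label{diss}
\sum_j\int_Xh|\Delta_jz|\le\tfrac12\big(W(t_0)+\mu^{-1/2}m\eps G\big)^2\lesssim P^2+\|h\|^2\lesssim P^2+\beta^2\Sigma .
\end{equation}
The last step uses $\|h\|^2\le\beta^2\sum_j\|\Delta_jy\|^2\le2\beta^2(M^2\Sigma+m\eps^2G^2)$.

\emph{Step 3: absorption.} Since $K\Delta_jz=\Delta_jy+\Delta_jg$,
\[
\mu O_j^2\le\langle\Delta_jz,\Delta_jy+\Delta_jg\rangle\le\frac1\beta\int_Xh|\Delta_jz|+3\chi\eps G\,O_j .
\]
Here we used $|\Delta_jy|\le h/\beta$ on hard cells, and \eqref{point} with the Cauchy--Schwarz inequality on soft cells. Sum over $j$, and note that $\eps G\sum_jO_j\le\eps G\sqrt{m\Sigma}\le P\sqrt\Sigma$. With \eqref{diss} we obtain
\[
\Sigma\lesssim\beta^{-1}P^2+\beta\Sigma+P\sqrt\Sigma .
\]
The implied constant does not depend on $\beta$. For small $\beta$ the middle term is absorbed on the left, and \eqref{key} follows.

\emph{Step 4: iteration.} Now fix $m:=\lceil4c_1\rceil$. By \eqref{gb}, for every $k$ the quantity $G$ is at most a number
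\[
\bar G\lesssim E+M'\eps V_h^2+V_h\sqrt{\nu\eps V_h}.
\]
The smallest term of the sum in \eqref{key} satisfies $O_j\le\frac12(O_k+m\eps\bar G)$. We thus find indices $0=k_0<k_1<\cdots$, with gaps at most $m$, such that $O_{k_q}\le2^{-q}O_0+m\eps\bar G$. If $k_q<k\le k_{q+1}$, then $q\ge k/m-1$, and \eqref{key} gives $O_k\le\sqrt{c_1}(O_{k_q}+m\eps\bar G)$. Finally $O_0\lesssim\eps V_h$ by \eqref{lip}. This proves \eqref{shake}.
\end{proof}

\subsection{Lower Bounds}

The remaining motion of the memory can imitate a change of the rotor angle exactly.

\begin{proposition}\label{p2}
Given $L_d,L_q,\Phi$ and a flux bound $\Lambda$, there are constants $M_0,c_0,a_0>0$ with the following property. For all $0<E\le V_\beta\le V_h$ there are two unsaturated IPMSMs with these parameters, with given initial memories and smooth rotor motions $\theta_1,\theta_2$, such that:
\begin{itemize}
\item[(i)] Each motor has three scalar cells and satisfies Assumption \ref{a1} for $|\lambda|\le\Lambda$, $\|z\|\le2$, with $\mu=\chi=1$ and $M=M_0$. Both speeds are at most $E$, and both accelerations are bounded.
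\item[(ii)] For every Lipschitz flux trajectory with
\begin{equation}\label{slew}
|\lambda|\le\Lambda,\qquad|\dot\lambda_\alpha|\le2V_h,\qquad|\dot\lambda_\beta|\le2V_\beta,
\end{equation}
we have $\|z\|\le2$, and the two motors draw the same current for all $t\ge0$.
\item[(iii)] Once in every electrical revolution, $|\theta_1-\theta_2|_\pi=c_0E^2/(V_hV_\beta)$.
\item[(iv)] If $V_\beta=E$, every cell of both motors satisfies $|A(x)|\ge a_0$ at every angle.
\end{itemize}
\end{proposition}

The mechanism can be seen on one scalar cell with $K=1$. While the magnet drags the cell in one direction, $z$ equals $A\lambda+b$ up to a constant. The ripple then sees $L^{-1}-A^\top A$ instead of $L^{-1}$. A probe can expose the cell only by reversing its input, which it cannot do if the entries of $A$ are small multiples of $E/V_h$ and $E/V_\beta$. Such a cell adds an off-diagonal term of order $E^2/(V_hV_\beta)$, and this looks like a rotation of the saliency.

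\begin{proof}
\emph{Rotor motions.} Put $\kappa_1:=E/V_h$, $\kappa_2:=E/V_\beta$ and $D:=\operatorname{diag}(\kappa_1,\kappa_2)$, so that $\kappa_1\le\kappa_2\le1$. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Let $\vartheta:=Et/2-\pi$ and
\[
\theta_1:=\vartheta,\qquad\theta_2:=\vartheta+c_0\kappa_1\kappa_2\,\psi(\kappa_2\vartheta/\kappa_1)\quad\text{for }|\vartheta|\le\pi,
\]
with $\theta_2-\vartheta$ extended $2\pi$-periodically. Conditions on $\vartheta$ are understood modulo $2\pi$, and a prime denotes $d/d\vartheta$. For small $c_0$ we have $\theta_2'\in[\frac12,2]$. This gives the speed bounds and (iii). It also allows us to specify the coefficients of the second motor as periodic functions of $\vartheta$.

\emph{Couplings.} Let $\Delta:=L^{-1}(\theta_2)-L^{-1}(\theta_1)$. Its entries are
\[
\Delta_{11}=-\Delta_{22}=-2Y_1\sin(\theta_1+\theta_2)\sin(\theta_2-\theta_1),\qquad
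\Delta_{12}=2Y_1\cos(\theta_1+\theta_2)\sin(\theta_2-\theta_1).
\]
All the estimates below are uniform in $\kappa_1,\kappa_2$. Where $\theta_1\ne\theta_2$ we have
\[
\sin(\theta_1+\theta_2)=\calo(\kappa_1/\kappa_2),\qquad\theta_2-\theta_1=\calo(c_0\kappa_1\kappa_2),\qquad(\theta_2-\theta_1)'=\calo(c_0\kappa_2^2).
\]
Hence the symmetric matrix $N:=D^{-1}\Delta D^{-1}$ satisfies
\[
N=\calo(c_0),\qquad N_{11}',\,N_{12}'=\calo(c_0/\kappa_1),\qquad N_{22}'=\calo(c_0).
\]
Set $r:=1/16$, and fix $\gamma\in(0,1/96]$ with $2\gamma\Lambda<r$. For small $c_0$ define the lower triangular matrix $T$ by
\[
T_{22}:=\sqrt{\gamma^2+N_{22}},\qquad T_{21}:=N_{12}/T_{22},\qquad T_{11}:=\sqrt{\gamma^2+N_{11}-T_{21}^2},
\]
so that $T^\top T=\gamma^2I+N$. With constants that now depend on $\gamma$, we have $T-\gamma I=\calo(c_0)$. The first column of $T'$ is $\calo(c_0/\kappa_1)$ and the second is $\calo(c_0)$, so $T'D=\calo(c_0)$.

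Let $U$ be the rotation by $\pi/4$, and put
\begin{gather*}
B_1:=\gamma UD,\qquad B_2:=UTD,\qquad a_1:=\gamma e_1,\\
a_2:=a_1+\frac\Phi{L_d}\big(\bc(\theta_1)-\bc(\theta_2)\big)+(\sin\vartheta-r)(B_1-B_2)^\top\mathbf 1 .
\end{gather*}
Then
\begin{equation}\label{match}
B_2^\top B_2-B_1^\top B_1=\Delta .
\end{equation}
The differences $B_2-B_1$ and $a_2-a_1$ vanish for $\frac12\le|\vartheta|\le\pi$, and they are $\calo(c_0)$ together with their first derivatives. Choose $c_0$ so small that $|T|\le2\gamma$, $|a_2|\le2\gamma$ and $|B_2'|\Lambda\le1/8$.

Motor $j$ has the energy \eqref{ipmsm} with $K=I$ and pinning sets $[-r,r]$. Its first two cells have the rows of $B_j$ as couplings and $b=\sin\vartheta$. Its third cell has coupling $a_j^\top$ and $b=1$. The initial memory is $\col(0,0,1)$.

The coefficients are smooth and their first derivatives are bounded uniformly in $\kappa_1,\kappa_2$. This gives (i), with $\nu=48$ and a finite $M'$. If $\kappa_2=1$, the rows of $B_1$ have norm at least $\gamma/\sqrt2$. So (iv) holds with $a_0=\gamma/2$ when $c_0$ is small.

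\emph{Currents.} Each cell is a scalar play operator with input $A(x)\lambda+b(x)$. Its state is determined by this input and its initial value \cite{KRE}. Since $|A(x)\lambda|<r$, the initial memory is admissible and the third cell stays at $1$. Also $|z(x)|\le1+2r$, so $\|z\|\le2$.

By \eqref{slew}, $|D\dot\lambda|\le3E$, and thus $|B_j\lambda'|\le12\gamma\le1/8$. For $|\vartheta|\le1$, the inputs of the first two cells therefore increase with $\vartheta$ at a rate of at least $\cos1-\frac18-\frac18>\frac14$. Between $\vartheta=-1$ and $\vartheta=-\frac12$ they rise by more than $2r$. Consequently both cells have $\sigma(x)=r$ throughout the sector $|\vartheta|\le\frac12$, and their state there is $B_j\lambda+(\sin\vartheta-r)\mathbf 1$. Since $L^{-1}(\theta)\bc(\theta)=\bc(\theta)/L_d$, the current of motor $j$ in the sector is
\[
\big(L^{-1}(\theta_j)-B_j^\top B_j\big)\lambda-\frac\Phi{L_d}\bc(\theta_j)-(\sin\vartheta-r)B_j^\top\mathbf 1-a_j .
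\]
By \eqref{match} and the definition of $a_2$, this does not depend on $j$.

Outside the sector the two motors have the same angle and the same coefficients. Their memories agree at $t=0$ and at each exit from the sector. Hence their memories and currents agree outside the sector too, which proves (ii).
\end{proof}

From now on $M_0,c_0,a_0$ are the constants for $\Lambda=2$.

\begin{corollary}\label{c1}
Let $\mu\le1$, $M\ge M_0$ and $0<E\le V_h$. Every method has
\[
\cale\ge\frac{c_0}2\Big(\frac E{V_h}\Big)^2 .
\]
Every method whose probes lie on the $\alpha$-axis has $\cale\ge\frac{c_0}2\,E/V_h$. For the sinusoidal $\alpha$-axis probe of \cite{YI}, there is an estimator with $\cale\lesssim Y_1^{-1}E/V_h$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{p2} with $V_\beta=V_h$ for general probes, and with $V_\beta=E$ for $\alpha$-axis probes. For small $\eps$, the flux $\lambda=\bc(\theta_1)+\varphi$ satisfies \eqref{slew}. In both motors it is produced by $v^C=R_si+\frac d{dt}\bc(\theta_1)$. This signal is Lipschitz uniformly in $\eps$ by \eqref{lip}, so Assumption \ref{a2} holds. The estimator receives the same $(v,i)$ from both motors. For one of them, along a sequence $\eps\to0$, the upper limit of its error is therefore at least half the gap in (iii).

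For the last claim let $\dot\varphi=V_h\sin(2\pi t/\eps)e_1$, and use on $I_{k+1}$ the estimate
\[
\hat y_v:=\frac\pi{\eps V_h}\Big[i\big((k+\tfrac12)\eps\big)-\tfrac12i(k\eps)-\tfrac12i\big((k+1)\eps\big)\Big].
\]
By \eqref{dec}, \eqref{fb} and Proposition \ref{p1}, $|\hat y_v-y_v|\lesssim\Theta_k+\eps\varpi$. Since $y_v-Y_0e_1=Y_1\bc(2\theta)$, it suffices to let $2\hat\theta$ be the argument of $\hat y_v-Y_0e_1$.
\end{proof}

\noindent\textbf{R3} Statement (ii) holds for every flux that obeys \eqref{slew}. So the obstruction also applies to probes that are aperiodic or chosen by feedback. It is a worst-case statement: the two motors depend on $E/V_h$, and a particular motor may behave better.

\section{Proposed Estimation Method}\label{s4}

\subsection{New Design}

Let $u_l:=\bc(2\pi l/3)$, $l=0,1,2$, be the phase axes. They satisfy $\sum_lu_l=0$ and $\sum_lu_lu_l^\top=\frac32I$. Put $\tau:=\eps/24$ and, in period $k$, $t_l:=k\eps+8l\tau$. The probe goes out and back along each axis in turn:
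\begin{equation}\label{star}
\varphi(t_l+s)=V_h\min\{s,\,8\tau-s\}\,u_l,\qquad0\le s\le8\tau .
\end{equation}
It traces a star with three arms of length $\rho:=\eps V_h/6$. The tips are reached at $T_l:=t_l+4\tau$, and the star lies in the triangle that they span.

The current is used only at the ends of the six \emph{reading intervals}
\[
[t_l+\tau,\ t_l+2\tau],\qquad[t_l+6\tau,\ t_l+7\tau],\qquad l=0,1,2 .
\]
On these intervals the ripple is on the inner half of an arm. Define $\hat\Gamma:=\calf_k[i]$, where
\begin{equation}\label{est}
\calf_k[i]:=\frac8{\eps V_h}\sum_{l=0}^2\big[i(t_l+2\tau)-i(t_l+\tau)+i(t_l+6\tau)-i(t_l+7\tau)\big]u_l^\top ,
\end{equation}
and
\begin{equation}\label{ang}
\hat\theta:=\tfrac12\operatorname{atan2}\big(\hat\Gamma_{12}+\hat\Gamma_{21},\ \hat\Gamma_{11}-\hat\Gamma_{22}\big).
\end{equation}
Both are held during the next period. The main result is the following.

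\begin{proposition}\label{p3}
Let the motor \eqref{model}, \eqref{flow} with the probe \eqref{star} satisfy Assumptions \ref{a1} and \ref{a2}. Then, for every initial memory, every $k\ge0$ and every $t\in I_{k+1}$,
\begin{equation}\label{main}
\big|\calf_k[i]-\Gamma(t)\big|\lesssim\Big(\frac E{V_h}\Big)^2+\eps\Big((\nu+M')V_h+R_s+\frac{\ell_v}{V_h}\Big)+4^{-k/m},
\end{equation}
with $m$ as in Proposition \ref{p1}. For an unsaturated IPMSM, moreover,
\[
|\hat\theta-\theta|_\pi\le\frac\pi{2Y_1}\,|\hat\Gamma-\Gamma| .
\]
\end{proposition}

The square is the product of two small factors. By Proposition \ref{p1}, the memory moves little in one period. Also, a cell that is strongly coupled to the ripple is pushed hardest at a tip of the star, and is at rest when the ripple is well inside the triangle. So whatever moves during a reading interval is weakly coupled to the ripple. By reciprocity, it is just as weakly coupled to the measured current.

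\begin{proof}
Use the decomposition \eqref{dec}. Applied to $\varphi$, the $l$th bracket in \eqref{est} equals $2\tau V_hu_l$. Hence $\calf_k[\varphi]=I$, and
\begin{equation}\label{split}
\calf_k[i]-\Gamma=\calf_k[f]-\calf_k[A^*z].
\end{equation}
Applied to $f$, each bracket is the difference of the integrals of $\dot f$ over two intervals of length $\tau$. So \eqref{fb} gives $|\calf_k[f]|\lesssim\eps\varpi$. Also $|\Gamma(t)-\Gamma|\lesssim M'\eps V_h$ on $I_{k+1}$. It remains to bound the increments of $A^*z$.

Let $[t',t'']$ be a reading interval, and let $\xi\in\rea^2$ with $|\xi|\le\rho/4$. For $t\in[t',t'']$ define
\[
w_l(t):=\frac13+\frac2{3\rho}\,u_l^\top\big(\varphi(t)+\xi\big),\qquad l=0,1,2 .
\]
On the inner half of an arm $u_l^\top\varphi\ge-\rho/4$ for every $l$, so $w_l\ge0$. Moreover $\sum_lw_l=1$ and $\sum_lw_l\varphi(T_l)=\varphi(t)+\xi$. Thus $\sigma':=\sum_lw_l(t)\sigma(T_l)$ belongs to $\calc$, and
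\begin{equation}\label{test}
\sigma'-\sigma(t)=A\xi+y(t)-\sum_lw_l(t)y(T_l).
\end{equation}
Define
\[
\zeta(t):=z(t)-z(t'),\qquad\Psi(t):=g(t)-g(t')+\sum_lw_l(t)\big(y(T_l)-y(t')\big).
\]
The right side of \eqref{test} equals $A\xi+K\zeta-\Psi$. Insert this in \eqref{flow}, integrate over $[t',t'']$, and integrate the last term by parts:
\[
\langle\zeta(t''),A\xi\rangle+\tfrac12\langle\zeta(t''),K\zeta(t'')\rangle
\le\langle\zeta(t''),\Psi(t'')\rangle-\int_{t'}^{t''}\langle\zeta,\dot\Psi\rangle\,dt .
\]
The second term on the left is nonnegative, and $\|\zeta\|\le O_k\lesssim\eps V_h\Theta_k$. By \eqref{gb} and Proposition \ref{p1}, the total variation of $g$ and the oscillation of $y$ on $I_k$ are $\lesssim\eps V_h\Theta_k$. Each $w_l$ is affine in $t$ with values in $[0,1]$, so its total variation is at most one. Hence both $\|\Psi(t'')\|$ and $\int\|\dot\Psi\|\,dt$ are $\lesssim\eps V_h\Theta_k$. Therefore
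\[
\xi^\top A^*\zeta(t'')\lesssim(\eps V_h\Theta_k)^2 .
\]
Maximizing over $|\xi|\le\rho/4=\eps V_h/24$ gives
\[
\big|A^*\big(z(t'')-z(t')\big)\big|\lesssim\eps V_h\Theta_k^2 .
\]
Summing over the six reading intervals, $|\calf_k[A^*z]|\lesssim\Theta_k^2$. Since $M'\eps V_h\le1$, \eqref{main} follows from \eqref{split}.

For an unsaturated IPMSM, $\col(\Gamma_{11}-\Gamma_{22},\Gamma_{12}+\Gamma_{21})=2Y_1\bc(2\theta)$. Replacing $\Gamma$ by $\hat\Gamma$ changes this vector by at most $2|\hat\Gamma-\Gamma|$. A perturbation of relative size $s$ changes the argument of a vector by at most $\pi s$. This gives the last claim.
\end{proof}

Letting $t\to\infty$ and then $\eps\to0$, and comparing with Corollary \ref{c1}, solves the problem of Section \ref{s2}.

\begin{corollary}\label{c2}
Let $\mu\le1$, $M\ge M_0$ and $0<E\le V_h$. There is a constant $c$, depending only on $\mu,M,\chi$, such that the error floor \eqref{floor} for unsaturated IPMSMs satisfies
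\[
\frac{c_0}2\Big(\frac E{V_h}\Big)^2\le\inf_{\rm methods}\cale\le\frac c{Y_1}\Big(\frac E{V_h}\Big)^2 .
\]
The method \eqref{star}--\eqref{ang} satisfies the upper bound.
\end{corollary}

\noindent\textbf{R4} Within the present class of models, \eqref{main} answers the question in \cite{COM2}. As $E/V_h$ and $\eps$ tend to zero, injection measures the Hessian of the energy at frozen memory. The bound also holds for saturated motors that satisfy Assumption \ref{a1}. For these, passing from $\Gamma$ to $\theta$ needs a saturation model and is not treated here.

\subsection{Motors without an Error Floor}

The second-order lower bound uses cells that feel the magnet much more than the windings. With finitely many cells and none of that kind, the cancellation is exact.

\begin{proposition}\label{p4}
In the setting of Proposition \ref{p3}, let $X$ be finite, with the counting measure. Suppose that for some $\underline a>0$, along the trajectory,
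\begin{equation}\label{vis}
|A(x)^\top\zeta|\ge\underline a\,|\zeta|\qquad\text{for all }x\in X,\ \zeta\in\rea^n .
\end{equation}
There is $c_2>0$, depending only on $\mu,M,\chi$, with the following property. If $\Theta_k\le c_2\underline a$, then $z$ is constant on each reading interval of period $k$, and
\[
\big|\calf_k[i]-\Gamma(t)\big|\lesssim\eps\varpi\qquad\text{for }t\in I_{k+1}.
\]
In particular, for an unsaturated IPMSM with $E<c_2\underline aV_h$, and with $M',\nu,\ell_v$ independent of $\eps$,
\[
\limsup_{t\to\infty}|\hat\theta(t)-\theta(t)|_\pi=\calo(\eps)\qquad\text{as }\eps\to0 .
\]
\end{proposition}

\begin{proof}
Let $t$ be an instant of a reading interval at which \eqref{flow} holds, and fix a cell $x$. Test \eqref{flow} with the field that equals $\sum_lw_l(t)\sigma(T_l)$ at $x$ and $\sigma(t)$ at the other cells. By \eqref{test}, for all $|\xi|\le\eps V_h/24$,
\[
\dot z(x)^\top A(x)\xi\le|\dot z(x)|\max_l\|y(T_l)-y(t)\|\lesssim\eps V_h\Theta_k|\dot z(x)| .
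\]
Maximizing over $\xi$ and using \eqref{vis} gives $\underline a|\dot z(x)|\lesssim\Theta_k|\dot z(x)|$. For small $c_2$ this forces $\dot z(x)=0$. Hence $\calf_k[A^*z]=0$, and \eqref{split} gives the bound. If $E<c_2\underline aV_h$, then $\Theta_k\le c_2\underline a$ for all small $\eps$ and large $k$.
\end{proof}

\noindent\textbf{R5} Condition \eqref{vis} holds for scalar cells whose coupling stays away from zero. It also holds for planar cells driven by the stator flux, with $A(x)$ a nonzero constant multiple of $I$. By Proposition \ref{p2}(iv), the two motors that force a first-order floor on $\alpha$-axis methods satisfy it with $\underline a=a_0$. For small $E/V_h$, the new method has accuracy $\calo(\eps)$ on those same motors.

\subsection{Parameter Tuning}

\begin{itemize}
\item[\textbf{D1}] The floor is set by the amplitude of the probe. If the amplitude and the frequency are doubled together, the flux ripple $\eps V_h$ is unchanged and the first term of \eqref{main} is divided by four.
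\item[\textbf{D2}] A measurement error bounded by $\bar n$ adds at most $96\bar n/(\eps V_h)$ to the error in $\hat\Gamma$. To filter noise, $\hat\Gamma$ may be averaged over $q$ periods. After the transient this preserves \eqref{main}, up to a lag term $\lesssim qM'\eps V_h$.
\item[\textbf{D3}] The last term of \eqref{main} falls below $\eps$ after $\calo(\log(1/\eps))$ periods. Any period may be taken as the first, so $E$ only needs to bound the recent operation of the motor.
\end{itemize}

\section{Filtering Interpretation of the New Estimator}\label{s5}

Conventional demodulators consist of a high-pass filter, a mixer and a low-pass filter \cite{YI}. The estimator \eqref{est} has the same structure. Let $w:=\dot\varphi/V_h$ on the reading intervals and $w:=0$ elsewhere. Then
\[
\calf_k[i]=\frac8{V_h}\cdot\frac1\eps\int_{I_k}\frac{di}{dt}\,w^\top dt .
\]
The high-pass filter is a derivative and the low-pass filter is an average over one period. The new element is the gate on the carrier, which is closed whenever the ripple is near the boundary of its convex hull.

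Because each reading interval lies strictly inside a voltage pulse, the estimator also rejects eddy-current loss in its usual lumped form. Let an unknown conductance $G_e\ge0$ be in parallel with the magnetizing branch. The terminal current is then $i_t=i+G_e\dot\lambda$, and $\dot\lambda=v-R_si_t$. With $\varsigma:=1/(1+R_sG_e)$, this is equivalent to
\[
\dot\lambda=\varsigma v-\varsigma R_si,\qquad i_t=\varsigma(i+G_ev).
\]
The first equation is \eqref{model} with voltage $\varsigma v$, resistance $\varsigma R_s$ and injection amplitude $\varsigma V_h$. Suppose that $v^C$ is held constant over each period. Then $v$ is constant on each reading interval, so $\calf_k[v]=0$. Hence $\calf_k[i_t]$ is $\varsigma^2$ times the estimate for the rescaled model. The angle \eqref{ang} is invariant under positive scaling. So the position bounds for the rescaled model hold with no phase compensation.

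\section{Conclusion}\label{s6}

Under Assumptions \ref{a1} and \ref{a2}, unknown hysteresis limits the worst-case accuracy of signal injection in unsaturated IPMSMs through the ratio $E/V_h$, whatever the injection frequency. The limit is of first order in this ratio for $\alpha$-axis injection and of second order for the best injection. The second order is attained without motor parameters, by reading the current inside the convex hull of the ripple. For finitely many nondegenerately coupled cells and small $E/V_h$, the same method restores the accuracy $\calo(\eps)$.

The following questions are left open.
\begin{itemize}
\item The results are analytical and the constants are not optimized. The size of the floor in a given machine, and the effect of the inverter, remain to be measured.
\item As in \cite{YI}, bounds on the operation are assumed. Stability with $\hat\theta$ in the feedback loop is not proved here.
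\item Pointwise saturation in a continuum of cells, and eddy currents with time constants comparable to $\eps$, are outside the model.
\end{itemize}

\end{document}
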